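# The exact cost of changing the Boolean basis in modal logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large does a modal formula become when its Boolean operators are exchanged for others? Berkholz, Kuske, and Schwarz showed that, in the modal logics K and T, the increase is polynomial for some pairs of finite bases and exponential for the rest. We determine the polynomial. For every pair of finite complete bases with polynomial translations, the worst-case size is $\Theta(n^\alpha)$ for an exponent $\alpha$ that can be computed from the bases. For instance, removing ternary majority costs $\Theta(n^{\log_2 3})$ over the De Morgan basis and $\Theta(n^{\log_3 5})$ if bi-implication is available. For a fixed target basis, the largest finite exponent of operators of arity $k$ is $k/\log_2 k\pm O(1)$.

For infinite sets of operators with representations of polynomial size, we improve the upper bound $n^{O(\log n)}$ to $n^{O(\log n/\log\log n)}$ and show that monotone operators attain it. All results hold for K, T, K4, and S4. The superlinear lower bounds count only modal operators. They rest on a composition lemma: with two suitable modal operators between consecutive Boolean operators, the costs of the Boolean operators multiply.

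## 1 Introduction

Berkholz, Kuske, and Schwarz [BKS25] classified the finite Boolean bases of modal logic up to polynomial translations. Formulae over $F$ have polynomial translations over $G$ if, and only if, all operators in $F$ are locally monotone or some operator in $G$ is not. The classification leaves the degree of the polynomial open. For the elimination of ternary majority, their proof gives the degree $1+\log_2 9\approx4.17$. It does not exclude a much smaller degree, or even one degree that serves all bases.

The obvious translation replaces one operator at a time, choosing the replacement that duplicates the least material. In propositional logic, this can be very wasteful. It needs exponential size for a chain of bi-implications, although quadratic size suffices. Our main result says that, in modal logic, *the obvious translation is optimal in the worst case, up to a constant factor*, whenever polynomial translations between two finite bases exist. Its cost is $\Theta(n^{\alpha(F,G)})$, where the exponent is determined by the numbers of variable occurrences in propositional formulae for the operators of $F$.

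The lower bound has to exclude every saving that involves several operators at once. We do this with a composition lemma. If each argument of an operator $f$ is placed below a suitable pattern $\lozenge\lnot\lozenge$, then every equivalent formula yields a propositional formula for $f$ and pays the full cost of an argument for each occurrence of that argument. The lemma holds for every finite target basis and for arbitrary arguments, and it needs only finite partial orders as Kripke structures. It loses no constant factor, which is essential since we apply it logarithmically often.

We then evaluate the exponents. Translations into the De Morgan basis are linear or need size $\Omega(n^{\log_2 3})$. Monotone operators of growing arity have unbounded exponents over every finite basis. Finally, we determine the optimal form of the quasi-polynomial bound that [BKS25, Lemma 3.9] gives for operators of unbounded arity.

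**Related work.** The closest work is [BKS25]. Pfau [Pfa26] extended its exponential lower bound to reflexive and transitive structures, to reflexive and symmetric structures, and to CTL. The survey [BCGM26] treats the classification in the wider setting of modal fragments. These results distinguish polynomial from exponential growth. We know of no earlier tight superlinear bound for a polynomial change of basis in modal logic.

In propositional logic, the elimination of bi-implication has an exponent between $2$ [Khr71] and $\log_3 10$ [Pra75]. Linear translations between bases were studied by Subbotovskaya [Sub63] and characterised by Cherukhin [Che99] in terms of read-once formulae. Our Proposition 4.3(1) is the modal counterpart. The largest De Morgan formula lower bounds for explicit functions that we know of are essentially cubic [Hås98].

Karchmer, Raz, and Wigderson [KRW95] proposed to obtain superpolynomial bounds from the behaviour of formulae under composition. Monotone versions of their conjecture are known for lifted inner functions [RMNPR20]. For unrestricted De Morgan formulae, Karchmer and Karchmer [KK27] recently found a function of formula size $n^{2+o(1)}$ whose composition with itself has size $n^{3+o(1)}$. Thus the propositional analogue of our composition lemma fails.

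We use several known ideas. The proof of [BKS25, Lemma 4.2] gives a world so many successors that only informative sub-formulae can notice one more, and our composition lemma builds on this. Iterated power sets serve as Kripke structures in [HV19]. Paterson, Pippenger, and Zwick [PPZ92] derive exponents of propositional upper bounds from occurrence counts and $p$-norms.

## 2 Definitions

We write $[n]=\{1,\dots,n\}$ and $\mathbb B=\{0,1\}$. Logarithms are binary unless a base is given.

**Formulae.** For a set $F$ of Boolean functions, $\mathrm{PL}[F]$ consists of the formulae built from propositional variables with the operators in $F$. The logic $\mathrm{ML}[F]$ also allows $\lozenge$. The size $|\varphi|$ is the number of nodes of the syntax tree, and $|\varphi|_\lozenge$ is the number of occurrences of $\lozenge$.

A *basis* is a set of Boolean functions over which every Boolean function of positive arity can be expressed. Examples are $\mathrm{DMor}=\{\land,\lor,\lnot,\top,\bot\}$ and $\mathrm{DMor}_\leftrightarrow=\mathrm{DMor}\cup\{\leftrightarrow\}$.

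**Boolean functions.** A function is *locally monotone* if, for each argument, it is increasing in that argument for all values of the others, or decreasing for all values of the others.

Let $f\colon\mathbb B^k\to\mathbb B$. A *formula for $f$ over $G$* is a formula $\omega(x_1,\dots,x_k)\in\mathrm{PL}[G\cup\{\top,\bot\}]$ that computes $f$. We write $|\omega|_i$ for the number of occurrences of $x_i$ and call $(|\omega|_1,\dots,|\omega|_k)$ the *profile* of $\omega$. If $|\omega|_i\le1$, then $\omega$ is a *representation of $(f,i)$*. If one formula for $f$ represents $(f,i)$ for all $i$, then $f$ is *read-once over $G$*.

**Translations.** Formulae have the usual semantics on pointed Kripke structures. Let $\mathcal S_{\mathrm K}$ be the class of all these structures, and $\mathcal S_{\mathrm{po}}$ the class of finite ones whose accessibility relation is a reflexive partial order. Throughout, $\mathcal S$ is any class with
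$$\mathcal S_{\mathrm{po}}\subseteq\mathcal S\subseteq\mathcal S_{\mathrm K}.$$
This covers the logics K, T, K4, and S4. We put
$$T_{F,G}(n)=\max_{\varphi\in\mathrm{ML}[F],\ |\varphi|\le n}\ \min\{|\psi| : \psi\in\mathrm{ML}[G],\ \psi\equiv_{\mathcal S}\varphi\}.$$
All upper bounds are proved for $\mathcal S_{\mathrm K}$ and all lower bounds for $\mathcal S_{\mathrm{po}}$, so they hold for every such $\mathcal S$.

**Adding the De Morgan operators.** The following fact belongs to the standard proof of Post's completeness criterion.

**Lemma 2.1.** *The functions $\lnot$, $\land$, and $\lor$ are read-once over every basis $G$.*

*Proof.* Some function in $G$ is not increasing. Fixing all but one of its arguments suitably gives $\lnot$.

Some function in $G$ is not affine. Write it as a multilinear polynomial over $\mathbb F_2$ and choose a monomial of least degree among those of degree at least two. Set the variables outside this monomial to $0$, and all but two of its variables to $1$. The result has the form $(x+a)(y+b)+c$. Negations turn it into $\land$ and into $\lor$. ∎

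The constants can be expressed over $G$ by fixed formulae in one variable. Hence $\mathrm{ML}[G\cup\mathrm{DMor}]$ has linear translations in $\mathrm{ML}[G]$ that preserve the number of modal operators. Moreover, adding $\mathrm{DMor}$ to $G$ creates no new profiles. *In all proofs, we therefore assume that every basis contains $\mathrm{DMor}$.*

## 3 Polynomial translations between finite bases have an exact exponent

This section determines $T_{F,G}$ up to a constant factor for all finite bases with polynomial translations.

**Definition 3.1 (Exponent).** For a basis $G$, a function $f$ of arity $k\ge1$, and real weights $w_1,\dots,w_k\ge0$, let
$$L_G(f;w_1,\dots,w_k)=\min\Bigl\{\sum_{i\in[k]}|\omega|_i\,w_i : \omega\text{ is a formula for }f\text{ over }G\Bigr\}.$$
A real number $e\ge1$ is *admissible* for $(F,G)$ if
$$L_G(f;t_1^e,\dots,t_k^e)\le(t_1+\dots+t_k)^e\tag{3.1}$$
for all $f\in F$ of positive arity $k$ and all $t_1,\dots,t_k\ge0$. The *exponent* $\alpha(F,G)$ is the infimum of the admissible numbers, or $\infty$ if there are none.

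By Dickson's lemma, the formulae for $f$ have finitely many componentwise minimal profiles. So $L_G(f;\cdot)$ is a minimum of finitely many linear forms. In particular, it is increasing, homogeneous, and continuous. It therefore suffices to check (3.1) when $\sum_it_i=1$, and a finite exponent is itself admissible. By Lemma 2.1, adding $\mathrm{DMor}$ to either basis does not change the exponent.

**Theorem 3.2.** *Let $F$ and $G$ be finite bases and $\alpha=\alpha(F,G)$.*

1. *The exponent $\alpha$ is finite if, and only if, all functions in $F$ are locally monotone or some function in $G$ is not.*
2. *If $\alpha<\infty$, every $\mathrm{ML}[F]$-formula of size $n$ is equivalent over $\mathcal S_{\mathrm K}$ to an $\mathrm{ML}[G]$-formula of size $O(n^\alpha)$.*
3. *If $1<\alpha<\infty$, there are formulae $\varphi_n\in\mathrm{ML}[F]$ of size at most $n$, over a fixed finite set of variables, such that every $\psi\in\mathrm{ML}[G]$ with $\psi\equiv_{\mathcal S_{\mathrm{po}}}\varphi_n$ satisfies $|\psi|_\lozenge=\Omega(n^\alpha)$.*

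The condition in (1) is the one that [BKS25] identified for polynomial translations. A conjunction of distinct variables gives a linear lower bound in the case $\alpha=1$. We thus obtain the following.

**Corollary 3.3.** *Let $F$ and $G$ be finite bases such that all functions in $F$ are locally monotone or some function in $G$ is not. Then $T_{F,G}(n)=\Theta(n^{\alpha(F,G)})$.*

The proof of Theorem 3.2 has three steps, which are combined in Section 3.4.

**Step 1 (cf. Section 3.1).** We show that admissible numbers give upper bounds, and we determine when they exist.

**Step 2 (cf. Section 3.2).** We prove the composition lemma. It turns $L_G$ into a lower bound on the number of modal operators.

**Step 3 (cf. Section 3.3).** We find weights for which (3.1) is tight and compose an operator with itself according to these weights.

### 3.1 Admissible numbers yield translations

**Lemma 3.4.** *Let $G$ be a basis, $e,C\ge1$, and $\varphi\in\mathrm{ML}[F]$. Suppose that, for every operator $f$ of positive arity $k$ in $\varphi$ and all $t_1,\dots,t_k\ge0$, there is a formula $\omega$ for $f$ over $G$ with*
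$$|\omega|\le C\qquad\text{and}\qquad\sum_i|\omega|_i\,t_i^e\le\Bigl(\sum_it_i\Bigr)^e.$$
*Then $\varphi$ is equivalent over $\mathcal S_{\mathrm K}$ to an $\mathrm{ML}[G]$-formula of size at most $C|\varphi|^e$.*

*Proof.* We use induction on $n=|\varphi|$. Variables and constants are kept. For $\varphi=\lozenge\varphi'$, we obtain size at most $1+C(n-1)^e\le Cn^e$.

For $\varphi=f\langle\varphi_1,\dots,\varphi_k\rangle$, choose $\omega$ for the numbers $t_i=|\varphi_i|$ and substitute the translations of the $\varphi_i$. The size is at most
$$C+\sum_i|\omega|_i\,Ct_i^e\le C\bigl(1+(n-1)^e\bigr)\le Cn^e.\qquad∎$$

The next inequality is our tool for verifying (3.1).

**Lemma 3.5.** *Let $e\ge1$ and $t_1\ge\dots\ge t_k\ge0$. If $m_1+\dots+m_i\le i^e$ for all $i\in[k]$, then $\sum_im_it_i^e\le(\sum_it_i)^e$.*

*Proof.* Put $t_{k+1}=0$ and $s_i=t_1+\dots+t_i$. Summation by parts gives
$$\sum_im_it_i^e\le\sum_ii^e(t_i^e-t_{i+1}^e)=\sum_i\bigl(i^e-(i-1)^e\bigr)t_i^e.$$
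Since $s_{i-1}\ge(i-1)t_i$ and $x\mapsto x^e$ is convex, the $i$-th term of the last sum is at most $s_i^e-s_{i-1}^e$. These bounds add up to $s_k^e$. ∎

Call $f$ *tame for $G$* if $f$ is locally monotone or some function in $G$ is not.

**Lemma 3.6.** *For every finite basis $G$, there is $d\ge1$ such that the following hold for all functions $f$ of arity $k\ge1$.*

1. *If $(f,i)$ has a representation over $G$ for every $i\in[k]$, then $f$ is tame for $G$.*
2. *Let $f$ be tame for $G$, let $\omega$ be a formula for $f$ over $G$, and let $j\in[k]$. Then $f$ has a formula over $G$ of size at most $d\,2^j|\omega|$ in which $x_1$ occurs at most once and, for each $i\le j$, the variables $x_1,\dots,x_i$ together occur at most $d\,2^i$ times. The same holds for any other order of the variables.*

*Proof.* (1) Suppose that all functions in $G$ are locally monotone. In a representation of $(f,i)$, each operator on the path to $x_i$ is increasing or decreasing in the argument on that path. No other argument contains $x_i$. So $f$ is increasing or decreasing in $x_i$.

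(2) Let $f_0$ and $f_1$ result from $f$ by fixing $x_1$ to $0$ and $1$. If $f$ is increasing or decreasing in $x_1$, then it equals
$$f_0\lor(x_1\land f_1)\qquad\text{or}\qquad f_1\lor(\lnot x_1\land f_0).$$
Otherwise, $G$ contains a function that is not locally monotone. By [BKS25, Proposition 3.15], $(\leftrightarrow,1)$ then has a representation over $G$. We insert it into the formula
$$(f_0\land f_1)\lor\bigl((f_0\lor f_1)\land(x_1\leftrightarrow f_1)\bigr),$$
which also equals $f$. In each case, $x_1$ occurs once, and the number of copies of $f_0$ and $f_1$ is bounded in terms of $G$.

Expand each copy successively in $x_2,\dots,x_j$ using
$$g=(x\land g|_{x=1})\lor(\lnot x\land g|_{x=0}).$$
For the remaining functions, use $\omega$ with constants in place of $x_1,\dots,x_j$. Each copy then has size $O(2^j|\omega|)$ and contains $x_i$ exactly $2^{i-1}$ times for $2\le i\le j$. ∎

**Proposition 3.7.** *Let $F$ and $G$ be finite bases. Then $\alpha(F,G)$ is finite if, and only if, all functions in $F$ are tame for $G$. In that case, if their arities are at most $k$, then $\alpha(F,G)\le k/\log k+O(1)$, with a constant that depends only on $G$.*

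*Proof.* If $\alpha(F,G)$ is finite, then (3.1) at the unit vectors shows that every $(f,i)$ has a representation. Lemma 3.6(1) gives tameness.

Conversely, order the variables of $f\in F$ by decreasing $t_i$, and apply Lemma 3.6(2) with $j$ the arity of $f$. By Lemma 3.5, the number
$$\max_{2\le i\le k}\frac{i+\log d}{\log i}\le\frac{k}{\log k}+O(1)$$
is admissible. ∎

### 3.2 The composition lemma

Fix a finite basis $G$ and $k\ge1$. We work in a single Kripke structure $M_k$.

**The structure.** A world is a tuple $(h,\gamma,b,X)$ with a *level* $h\ge0$, a *colour* $\gamma\in\{0,\dots,k\}$, and a vector $b\in\mathbb B^k$. Let $W_h$ be the set of worlds of level $h$, and $W_{\le h}=W_0\cup\dots\cup W_h$. On level $0$, the set $X$ is empty. On level $h+1$, it is any non-empty subset of $W_h$. All these tuples are present.

The world $(h,\gamma,b,X)$ *sees* itself, the members of $X$, and all worlds of level at most $h-2$. This relation is a partial order, since two proper steps lower the level by at least two. Each world sees finitely many worlds. Hence formulae that are equivalent over $\mathcal S_{\mathrm{po}}$ agree at every world of $M_k$.

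The variable $q$ holds on the even levels. For $i\in[k]$, the variable $c_i$ holds at the worlds of colour $i$, and $p_i$ holds where $b_i=1$. All other variables are false everywhere.

Define $\mathtt{lev}_0=q$ and $\mathtt{lev}_{h+1}=\ell\land\lozenge\mathtt{lev}_h$, where $\ell=q$ if $h+1$ is even and $\ell=\lnot q$ otherwise. By induction, $\mathtt{lev}_h$ is true on level $h$, false on level $h+1$, and false on all levels below $h$. Consequently,
$$(h+1,\gamma,b,X)\models\lozenge(\mathtt{lev}_h\land\varphi)\iff v\models\varphi\text{ for some }v\in X.\tag{3.2}$$

**The cost of a formula.** Let $D_h(\varphi)$ be the least value of $|\psi|_\lozenge$ over all $\psi\in\mathrm{ML}[G]$ for which there is a colour $\gamma\in[k]$ such that $\psi$ and $\varphi$ agree at all worlds of level $h$ and colour $\gamma$. In particular,
$$\psi\in\mathrm{ML}[G],\ \psi\equiv_{\mathcal S_{\mathrm{po}}}\varphi\quad\Longrightarrow\quad|\psi|_\lozenge\ge D_h(\varphi).\tag{3.3}$$
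Our starting formula is $\beta=\lozenge(\mathtt{lev}_0\land p_1)$. In every colour, it distinguishes two worlds of level $1$ that satisfy the same variables. So $D_1(\beta)\ge1$.

For $i\in[k]$, we put
$$\eta_i^h(\varphi)=c_i\land\lnot\lozenge(\mathtt{lev}_h\land c_i\land\varphi),\qquad\chi_i^h(\varphi)=\lozenge\bigl(\mathtt{lev}_{h+1}\land\eta_i^h(\varphi)\bigr).$$
Then $|\chi_i^h(\varphi)|=|\varphi|+O(h+1)$.

**Lemma 3.8 (Composition).** *Let $f\colon\mathbb B^k\to\mathbb B$, $h\ge0$, and $I\subseteq[k]$. For $i\in I$, let $\varphi_i$ be any modal formula. Put*
$$(\xi_i,w_i)=\begin{cases}\bigl(\chi_i^h(\varphi_i),\,D_h(\varphi_i)\bigr)&\text{if }i\in I,\\(p_i,\,0)&\text{otherwise.}\end{cases}$$
*Then $D_{h+2}\bigl(f\langle\xi_1,\dots,\xi_k\rangle\bigr)\ge L_G(f;w_1,\dots,w_k)$.*

*Proof.* Let $\psi\in\mathrm{ML}[G]$ agree with $f\langle\xi_1,\dots,\xi_k\rangle$ at all worlds of level $h+2$ and some colour $\gamma$. We first choose the worlds at which $\psi$ is tested.

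For $i\in I$, write $\eta_i=\eta_i^h(\varphi_i)$, and let $P_i$ be the set of worlds of level $h$ and colour $i$ that satisfy $\varphi_i$. The sets $P_i$ are pairwise disjoint. Define
$$u_i=(h+1,\,i,\,\bar0,\,W_h\setminus P_i),\qquad B=\{u\in W_{h+1} : u\not\models\eta_i\text{ for all }i\in I\}.$$
Both $W_h\setminus P_i$ and $B$ contain worlds of colour $0$ and are therefore non-empty. By (3.2), the world $u_i$ satisfies $\eta_i$. Because of its colour, it satisfies no other $\eta_j$.

For $a\in\mathbb B^k$, let $a'$ result from $a$ by setting the coordinates in $I$ to $0$, and put
$$r_a=\bigl(h+2,\ \gamma,\ a',\ B\cup\{u_i : i\in I,\ a_i=1\}\bigr).$$
Then $r_a\models\xi_i$ if, and only if, $a_i=1$. Hence
$$r_a\models\psi\iff f(a)=1.\tag{3.4}$$

The world $r_a$ sees exactly itself, the set $Z=B\cup W_{\le h}$, and the worlds $u_i$ with $i\in I$ and $a_i=1$. Call a formula *silent* if it is false throughout $Z$. Call it an *$i$-witness* if it is silent and true at $u_i$.

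Next, we divide $\psi$ into disjoint pieces. An occurrence of $\lozenge\mu$ in $\psi$ is an *$i$-cut* if the worlds of $W_{\le h}$ that satisfy $\mu$ form a non-empty subset of $P_i$. It is a *cut* if it is an $i$-cut for some $i\in I$. This $i$ is unique.

The *piece* $\hat\mu$ of a cut $\lozenge\mu$ results from $\mu$ by replacing all outermost cuts in $\mu$ with $\bot$. (If $\mu$ is itself a cut, then $\hat\mu=\bot$.) Every occurrence of $\lozenge$ in $\psi$ lies in at most one piece.

We prove two claims.

**(A)** There is a formula $\omega$ for $f$ over $G$ such that, for every $i\in I$, the formula $\psi$ contains $|\omega|_i$ pairwise disjoint occurrences of $i$-witnesses.

**(B)** For every occurrence of an $i$-witness $\lambda$ in $\psi$, the pieces of the $i$-cuts in $\lambda$ together contain at least $D_h(\varphi_i)$ occurrences of $\lozenge$.

**Proof of (A).** For a silent formula $\lambda$, let $I_\lambda=\{i\in I : u_i\models\lambda\}$. For a sub-formula $\theta$ of $\psi$ and $J\subseteq I$, we define $\theta^J\in\mathrm{PL}[G]$.

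The variable $p_i$ with $i\in[k]\setminus I$ becomes $x_i$. Every other variable has the same value at all $r_a$ and becomes that constant. Further,
$$g\langle\theta_1,\dots,\theta_m\rangle^J=g\langle\theta_1^J,\dots,\theta_m^J\rangle,$$
$$(\lozenge\lambda)^J=\begin{cases}\top&\text{if }\lambda\text{ is not silent},\\ \lambda^{J\cup I_\lambda}\lor\bigvee_{i\in I_\lambda\setminus J}x_i&\text{if }\lambda\text{ is silent}.\end{cases}$$

We show by induction that, whenever $a$ vanishes on $J$, the value of $\theta^J$ at $a$ is the truth value of $\theta$ at $r_a$. Only the case $\theta=\lozenge\lambda$ needs an argument.

- If $\lambda$ is not silent, then $\lozenge\lambda$ holds at $r_a$, since $r_a$ sees all of $Z$.
- If $\lambda$ is silent and $a_i=1$ for some $i\in I_\lambda\setminus J$, then both values are true.
- Otherwise, $\lambda$ is silent and $a$ vanishes on $J\cup I_\lambda$. Then $\lambda$ is false at all worlds seen by $r_a$, except possibly $r_a$ itself. So $\lozenge\lambda$ and $\lambda$ agree at $r_a$, and the induction hypothesis applies.

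By (3.4), $\omega=\psi^\emptyset$ is a formula for $f$. For $i\in I$, each occurrence of $x_i$ in $\omega$ is created at its own occurrence of some $\lozenge\lambda$, where $\lambda$ is an $i$-witness. The recursion then continues with $i\in J$, so no further $x_i$ is created inside $\lambda$. These witnesses are therefore pairwise disjoint.

**Proof of (B).** Let $\lozenge\mu_1,\dots,\lozenge\mu_m$ be all the $i$-cuts in $\lambda$, including nested ones.

First, we show that every $v\in P_i$ satisfies some $\mu_l$. Consider
$$u'=\bigl(h+1,\,i,\,\bar0,\,(W_h\setminus P_i)\cup\{v\}\bigr).$$
This world falsifies $\eta_i$ because of $v$, and every other $\eta_j$ because of its colour. So $u'\in B$. Thus $\lambda$ is false at $u'$ and true at $u_i$.

Take a smallest sub-formula of $\lambda$ on which $u'$ and $u_i$ differ. The two worlds satisfy the same variables, so it has the form $\lozenge\mu$, and they agree on $\mu$. Apart from themselves, $u_i$ sees exactly $Y=W_{\le h}\setminus P_i$, and $u'$ sees exactly $Y\cup\{v\}$. It follows that $\mu$ is false throughout $Y$ and true at $v$. So $\lozenge\mu$ is an $i$-cut, as required.

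Now let $v$ be any world of level $h$ and colour $i$. Suppose that $\lozenge\nu$ is a cut with $v\not\models\nu$. Since $\nu$ is also false on all levels below $h$, the formula $\lozenge\nu$ is false at every world seen by $v$. Replacing it with $\bot$ thus changes no truth value at $v$. The condition $v\not\models\nu$ holds automatically for $j$-cuts with $j\ne i$. We obtain:

> If $v\not\models\nu$ for every $i$-cut $\lozenge\nu$ in $\mu_l$, then $\mu_l$ and $\hat\mu_l$ agree at $v$.

If $v\notin P_i$, then $v$ satisfies no $\mu_l$ and hence no $\hat\mu_l$. If $v\in P_i$, choose an innermost cut $\lozenge\mu_l$ with $v\models\mu_l$. Then $v\models\hat\mu_l$.

Consequently, $\hat\mu_1\lor\dots\lor\hat\mu_m$ (read as $\bot$ if $m=0$) agrees with $\varphi_i$ at all worlds of level $h$ and colour $i$. This gives $\sum_l|\hat\mu_l|_\lozenge\ge D_h(\varphi_i)$.

**Conclusion.** Apply (B) to all the witnesses from (A). No piece is counted twice: for a fixed $i$ the witnesses are disjoint, and a cut belongs to only one $i$. Therefore
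$$|\psi|_\lozenge\ge\sum_{i\in I}|\omega|_i\,D_h(\varphi_i)\ge L_G(f;w_1,\dots,w_k).\qquad∎$$

For the projection to the first argument and $I=\{1\}$, the lemma gives
$$D_{h+2}\bigl(\chi_1^h(\varphi)\bigr)\ge D_h(\varphi).\tag{3.5}$$

### 3.3 Critical weights yield hard formulae

**Lemma 3.9.** *Let $F$ and $G$ be finite bases with $1<\alpha=\alpha(F,G)<\infty$. There are $f\in F$, of some arity $k$, and $t_1,\dots,t_k\in[0,1)$ such that $\sum_it_i=1$ and $L_G(f;t_1^\alpha,\dots,t_k^\alpha)\ge1$.*

*Proof.* Since $\alpha$ is finite, all pairs $(f,i)$ have representations. Choose such representations, and let $c\ge1$ bound their sizes. Put $e_0=(1+\alpha)/2$ and $\varepsilon_0=c^{-1/(e_0-1)}$.

Suppose that $e\ge e_0$, that $\sum_jt_j=1$, and that $t_i=1-\varepsilon$ with $\varepsilon\le\varepsilon_0$. The representation of $(f,i)$ shows
$$L_G(f;t_1^e,\dots,t_k^e)\le(1-\varepsilon)^e+c\varepsilon^e\le1-\varepsilon+c\varepsilon^{e_0}\le1.$$

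No $e\in[e_0,\alpha)$ is admissible. So each such $e$ violates (3.1) for some $f\in F$ and some vector with sum $1$. By the estimate above, all entries of this vector are below $1-\varepsilon_0$. Let $e$ tend to $\alpha$, and pass to a subsequence along which $f$ is fixed and the vectors converge. By continuity, the limit has the required properties. ∎

**Proposition 3.10.** *Let $F$ and $G$ be finite bases with $1<\alpha=\alpha(F,G)<\infty$. There are $k\ge1$, $r>1$, and formulae $\Phi_N\in\mathrm{ML}[F]$ over the variables of $M_k$ with*
$$|\Phi_N|=O(r^N)\qquad\text{and}\qquad D_{2N+1}(\Phi_N)\ge r^{N\alpha}.$$

*Proof.* Take $f$ and $t_1,\dots,t_k$ from Lemma 3.9. Let
$$I=\{i : t_i>0\},\qquad\tau=\min_{i\in I}t_i,\qquad r=1/\max_it_i>1.$$
We define $\varphi_{m,s}$ for integers $m\ge0$ and reals $s$ with $\tau r^m<s\le r^m$.

- For $m=0$, let $\varphi_{0,s}=\beta$.
- For $m\ge1$ and $s\le r^{m-1}$, let $\varphi_{m,s}=\chi_1^{2m-1}(\varphi_{m-1,s})$.
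- For $m\ge1$ and $s>r^{m-1}$, let $\varphi_{m,s}=f\langle\xi_1,\dots,\xi_k\rangle$. Here $\xi_i=\chi_i^{2m-1}(\varphi_{m-1,t_is})$ for $i\in I$, and $\xi_i=p_i$ otherwise.

In both recursive cases, the new parameters lie in $(\tau r^{m-1},r^{m-1}]$, so the definition makes sense.

We claim that $D_{2m+1}(\varphi_{m,s})\ge s^\alpha$. For $m=0$, this follows from $D_1(\beta)\ge1$ and $s\le1$. In the second case, it follows from (3.5). In the third case, Lemma 3.8 and the induction hypothesis give
$$D_{2m+1}(\varphi_{m,s})\ge L_G\bigl(f;(t_1s)^\alpha,\dots,(t_ks)^\alpha\bigr)=s^\alpha L_G(f;t_1^\alpha,\dots,t_k^\alpha)\ge s^\alpha.$$

Put $\Phi_N=\varphi_{N,r^N}$. For each $m\le N$, the parameters $s$ of the calls $\varphi_{m,s}$ in its construction add up to $r^N$. Each exceeds $\tau r^m$, so there are at most $r^{N-m}/\tau$ such calls. Each call contributes $O(m+1)$ nodes of its own. Hence
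$$|\Phi_N|=O\Bigl(r^N\sum_{m\ge0}(m+1)r^{-m}\Bigr)=O(r^N).\qquad∎$$

### 3.4 Proof of Theorem 3.2

Part (1) is contained in Proposition 3.7.

For (2), fix one formula for each minimal profile of each $f\in F$, and let $C$ bound the sizes of these finitely many formulae. Since $\alpha$ is admissible, Lemma 3.4 applies with $e=\alpha$.

For (3), let $K$ be a constant with $|\Phi_N|\le Kr^N$ for all $N$. For large $n$, take $\varphi_n=\Phi_N$ with $N$ maximal such that $Kr^N\le n$. Then $r^N=\Omega(n)$, and only $2k+1$ variables are used. By Proposition 3.10 and (3.3), every $\mathrm{ML}[G]$-formula that is equivalent to $\varphi_n$ over $\mathcal S_{\mathrm{po}}$ has $\Omega(n^\alpha)$ modal operators. ∎

## 4 Small and large exponents

Theorem 3.2 reduces the cost of a change of basis to a question about finitely many Boolean functions. We now answer this question in several cases and then turn to infinite sets of operators.

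### 4.1 Computing exponents

**Proposition 4.1.** *Given finite bases $F$ and $G$, one can decide whether $\alpha(F,G)$ is finite and, if so, compute it to any precision.*

*Proof.* Finiteness is decided by Theorem 3.2(1).

Fix an arity $k$. For $j=0,1,\dots$ and all functions $g$ of arity $k$, compute the upward closure of the set of profiles of formulae for $g$ of depth at most $j$. Store each closure by its minimal elements. The closures for $j+1$ are determined by those for $j$, and they stabilise by Dickson's lemma. This yields the minimal profiles of every $f\in F$.

These profiles divide $\mathbb R_{\ge0}^k$ into finitely many rational polyhedral cones on which $L_G(f;\cdot)$ is linear. Condition (3.1) says that
$$L_G(f;w)\le\Bigl(\sum_iw_i^{1/e}\Bigr)^e\qquad\text{for all }w\ge0.$$
The right-hand side is homogeneous and concave in $w$. So it suffices to check finitely many integer vectors that generate the cones.

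For a generator with one non-zero entry, the condition does not depend on $e$. For any other generator, the right-hand side increases strictly and continuously to infinity with $e$. Thus a finite exponent is the maximum of $1$ and the roots in $[1,\infty)$ of finitely many explicit equations. These roots can be approximated by bisection. ∎

Let $\mathrm{maj}$ be ternary majority, and let $\mathrm{ite}(x,y,z)=(x\land y)\lor(\lnot x\land z)$.

**Theorem 4.2.** *The following bounds hold.*

| | $F$ | $G$ | $T_{F,G}(n)$ |
|---|---|---|---|
| (a) | $\mathrm{DMor}\cup\{\mathrm{maj}\}$ | $\mathrm{DMor}$ | $\Theta(n^{\log_2 3})$ |
| (b) | $\mathrm{DMor}\cup\{\mathrm{maj}\}$ | $\mathrm{DMor}_\leftrightarrow$ | $\Theta(n^{\log_3 5})$ |
| (c) | $\mathrm{DMor}\cup\{\mathrm{ite}\}$ | $\mathrm{DMor}_\leftrightarrow$ | $\Theta(n^{\log_3 4})$ |
| (d) | $\mathrm{DMor}_\leftrightarrow$ | $\mathrm{DMor}\cup\{\mathrm{ite}\}$ | $\Theta(n^{\log_2 3})$ |

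*Proof.* By Corollary 3.3, it suffices to determine the exponents. The upper bounds come from Lemma 3.5 and the lower bounds from (3.1).

(a) The formula $(x\land(y\lor z))\lor(y\land z)$ has profile $(1,2,2)$, and $\mathrm{maj}$ is symmetric. The partial sums $1,3,5$ are at most $1,2^e,3^e$ for $e=\log_23$.

For the lower bound, we use the following observation.

> (∗) If fixing the other variables can turn $f$ both into $x\land y$ and into $x\lor y$, then every De Morgan formula for $f$ has at least three occurrences of $x$ and $y$ in total.

Indeed, suppose that each occurs once. Push the negations to the leaves and consider the lowest common ancestor of $x$ and $y$. If it is a conjunction, then every restriction to $x,y$ is a conjunction of a function of $x$ and a function of $y$, so it is not $x\lor y$. The case of a disjunction is dual. Thus $2^\alpha\ge L_{\mathrm{DMor}}(\mathrm{maj};1,1,0)\ge3$.

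(b) The formula $z\leftrightarrow\bigl((x\leftrightarrow z)\lor(y\leftrightarrow z)\bigr)$ computes $\mathrm{maj}$ and has profile $(1,1,3)$. The partial sums are $1,2,5$, so $\alpha\le\log_35$.

For the converse, we show that every formula has at least five variable occurrences. This is clear unless two variables, say $x$ and $y$, occur once each. In that case, splitting at their lowest common ancestor gives the form
$$H_0\bigl(z,\ g(H_1(z,x),H_2(z,y))\bigr),$$
where $H_0,H_1,H_2$ are disjoint parts of the formula. For each value of $z$, each $H_l$ acts on its last argument as the identity or as negation. The operator $g$ is not $\leftrightarrow$, since $x\land y$ is not affine. After absorbing negations, we may assume $g=\land$. Then $z=0$ forces three identities and $z=1$ forces three negations. So $z$ occurs in all three parts, and $3^\alpha\ge5$.

(c) Besides its defining formula, $\mathrm{ite}$ has the formulae
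$$y\leftrightarrow(x\lor(y\leftrightarrow z))\qquad\text{and}\qquad z\leftrightarrow(\lnot x\lor(y\leftrightarrow z)).$$
So any chosen variable can occur twice while the others occur once. The partial sums $1,2,4$ give $\alpha\le\log_34$.

Consider a read-once formula over $\mathrm{DMor}_\leftrightarrow$ in three variables. The topmost operator with variables on both sides has just one variable on some side. Either some value of this variable makes the function constant, or changing it always changes the function value. No variable of $\mathrm{ite}$ has either property. Hence $3^\alpha\ge4$.

(d) The formula $\mathrm{ite}(x,y,\lnot y)$ for $x\leftrightarrow y$ has profile $(1,2)$, which by symmetry gives $\alpha\le\log_23$. Every restriction of $\mathrm{ite}$ to two arguments is a projection or, up to negations, a conjunction. So $\leftrightarrow$ is not read-once over $G$, and $2^\alpha\ge3$. ∎

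### 4.2 A gap above linear translations

**Proposition 4.3.** *Let $F$ and $G$ be finite bases.*

1. *We have $\alpha(F,G)=1$ if, and only if, every function in $F$ is read-once over $G$.*
2. *Either $\alpha(F,\mathrm{DMor})=1$ or $\alpha(F,\mathrm{DMor})\ge\log_23$.*

*Proof.* (1) Read-once formulae make $1$ admissible. Conversely, apply (3.1) with $e=1$, giving weight $1$ to the variables on which $f$ depends and weight $0$ to the others. We obtain a formula in which each of the former occurs once. The latter can be replaced by constants.

(2) Suppose that the exponent is finite and larger than $1$. Then some $f\in F$ is locally monotone but not read-once over $\mathrm{DMor}$. Negating arguments does not change $L_{\mathrm{DMor}}$, so we may assume that $f$ is increasing.

A *minterm* is a minimal set of variables that forces $f=1$ when set to $1$. A *maxterm* is defined dually, and every minterm meets every maxterm. Gurvich's theorem [Gur77, KLNSW93] states that a non-constant increasing function has a read-once formula with $\land$ and $\lor$ if, and only if, every minterm meets every maxterm in exactly one variable.

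Hence some minterm and some maxterm of $f$ share two variables $x,y$. Setting the rest of the minterm to $1$ and all variables outside it to $0$ gives $x\land y$. Dually, the maxterm gives $x\lor y$. Observation (∗) and (3.1) yield $2^\alpha\ge3$. ∎

### 4.3 Operators of large arity

We need the counting argument of Riordan and Shannon [RS42] in the following form.

**Lemma 4.4.** *For every finite basis $G$ and all large $k$, some increasing function $f$ of arity $k$ satisfies $L_G(f;1,\dots,1)\ge2^k/k^3$.*

*Proof.* Take a formula with at most $m$ variable occurrences, where $m\ge1$. Replace its maximal variable-free sub-formulae by constants. Fewer than $m$ nodes then have two or more arguments that contain variables. Every maximal chain of other operators computes a unary function and can be replaced by one of $y$, $\lnot y$, $y\land\bot$, and $y\lor\top$. The result has size $O(m)$. Thus at most $k^{O(m)}$ functions have such formulae.

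On the other hand, there are at least $2^{\binom{k}{\lfloor k/2\rfloor}}\ge2^{2^k/(k+1)}$ increasing functions. So one of them needs $m=\Omega(2^k/(k\log k))$. ∎

**Theorem 4.5.** *Fix a finite basis $G$. The largest finite value of $\alpha(F,G)$ over bases $F$ of arity at most $k$ is $k/\log k\pm O(1)$. The lower bound is attained by adding one increasing function to $\mathrm{DMor}$.*

*Proof.* The upper bound is Proposition 3.7. For the function from Lemma 4.4, the exponent is finite, and (3.1) gives $k^\alpha\ge2^k/k^3$. ∎

In particular, no fixed degree suffices in the polynomial translation theorem of [BKS25], whichever finite target basis is used.

For an infinite set of operators whose representations have size polynomial in the arity, [BKS25, Lemma 3.9] gives translations of size $n^{O(\log n)}$. To find the optimal bound, we use the increasing functions
$$\mathrm{univ}_j\bigl(x_1,\dots,x_j,(y_S)_{S\subseteq[j]}\bigr)=\bigvee_{S\subseteq[j]}\Bigl(y_S\land\bigwedge_{i\in S}x_i\Bigr).$$
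They are monotone analogues of the multiplexer. Splitting on $x_j$ writes $\mathrm{univ}_j$ as $\theta\lor(x_j\land\theta')$ with two instances $\theta,\theta'$ of $\mathrm{univ}_{j-1}$. So $\mathrm{univ}_j$ has a formula of size $O(2^j)$, which is linear in its arity. By Lemma 3.6(2), it also has representations of linear size.

**Theorem 4.6.** *Let $G$ be a finite basis.*

1. *Suppose that all pairs $(f,i)$ with $f\in F$ have representations over $G$ of size bounded by a fixed polynomial in the arity of $f$. Then $T_{F,G}(n)\le n^{O(\log n/\log\log n)}$.*
2. *For $F=\mathrm{DMor}\cup\{\mathrm{univ}_j : j\ge1\}$, we have $T_{F,G}(n)=n^{\Theta(\log n/\log\log n)}$. The lower bound holds for the number of modal operators.*

*Proof.* (1) Let $|\varphi|=n$ be large and $j=\lceil\log n\rceil$. Every operator $f$ in $\varphi$ has arity $k\le n$ and a formula of size $n^{O(1)}$. It is tame by Lemma 3.6(1).

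Given $t_1,\dots,t_k$, order the variables by decreasing $t_i$ and apply Lemma 3.6(2) with $\min(j,k)$ in place of $j$. The resulting formula has size at most $C=n^{O(1)}$. The partial sums of its profile are at most $1$ for $i=1$, at most $d\,2^i$ for $2\le i\le j$, and at most $C$ for $i>j$. Hence Lemma 3.5 applies with
$$e=\max\Bigl\{\max_{2\le i\le j}\frac{i+\log d}{\log i},\ \frac{\log C}{\log j}\Bigr\}=O\Bigl(\frac{\log n}{\log\log n}\Bigr).$$
Lemma 3.4 gives a translation of size at most $Cn^e$.

(2) The upper bound follows from (1). For the lower bound, let $j$ be large and work in $M_k$ with $k=j+2^j$.

Every increasing function of $x_1,\dots,x_j$ results from $\mathrm{univ}_j$ by fixing each $y_S$ to the value of the function at the characteristic vector of $S$. By Lemma 4.4, every formula for $\mathrm{univ}_j$ over $G$ therefore has at least $2^j/j^3$ occurrences of $x_1,\dots,x_j$.

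Define $\theta_0=\beta$ and
$$\theta_{m+1}=\mathrm{univ}_j\bigl\langle\chi_1^{2m+1}(\theta_m),\dots,\chi_j^{2m+1}(\theta_m),\,p_{j+1},\dots,p_k\bigr\rangle.$$
Lemma 3.8 with $I=[j]$ gives $D_{2m+1}(\theta_m)\ge(2^j/j^3)^m$. For $m\le j$, we have $|\theta_{m+1}|\le j|\theta_m|+O(2^j)$, and hence $|\theta_m|=O(2^jj^m)$.

Choose $m=\lfloor j/\log j\rfloor$. Then
$$|\theta_m|=O(4^j)\qquad\text{and}\qquad\log D_{2m+1}(\theta_m)\ge\frac{j^2}{\log j}-O(j).$$
Taking $j=\frac12\log n-O(1)$ makes the size at most $n$, and (3.3) gives the claim. ∎

Unlike the formulae of Theorem 3.2(3), these formulae use a growing number of variables.

## 5 Conclusion

We determined the cost of every polynomial translation between finite Boolean bases of the modal logics K, T, K4, and S4. Replacing operators one at a time is optimal in the worst case up to a constant factor, and the resulting exponent is computable. The exponents are unbounded even for monotone operators. Over an infinite set of monotone operators, each with a De Morgan formula of linear size, modal formulae can be superpolynomially shorter than over any finite basis.

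The composition lemma uses that the worlds of lower levels cannot see the world at which the formula is tested. Our lower bounds therefore do not cover symmetric structures. It remains open whether the same exponents hold for reflexive and symmetric structures, and what the exact exponents are for S5.
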